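\documentclass[10pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Lower bounds for disjunctive reformulations of\\ cardinality constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Xiao and Ye analyze the constraint $\|x\|_0\le s$ in $\R^n$ as one disjunction of $\binom ns$ subspaces. We ask how far auxiliary variables can shorten this disjunction without creating spurious local minimizers or spurious M-stationary points. The objective is left unchanged, smooth nonlinear equalities and inequalities are allowed, and each branch of the new system is assumed to have a local error bound. We prove that such a reformulation by switching constraints needs at least $n-1+\binom s2$ of them, and that it represents some sparse vectors at least $s!$ times. For $s=\lfloor n/2\rfloor$ it therefore needs at least $n^2/8$ switching constraints, although either kind of spurious point alone can be excluded with $O(n\log n)$. Analogous bounds hold for longer disjunctions. We construct a switching reformulation with both properties when $n\ge s2^s$; existence for smaller $n$ is left open. For affine switching reformulations without inequalities, excluding spurious local minimizers already forces $s!$ copies. In that class $s!$ is attained, and the least number of switching constraints is $\Theta(n\log n)$ when $s$ is proportional to $n$.

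{\bf Key Words.} cardinality constraints, disjunctive subspaces constraints, switching constraints, M-stationarity, spurious local minimizers, lower bounds.

{\bf 2020 Mathematics Subject Classification.} 49J53, 90C26, 90C33, 90C46.

\section{Introduction}

Let $1\le s<n$. This paper concerns the cardinality constrained optimization problem (CCOP)
\begin{equation}\label{ccop}
\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in S:=\{x\in\R^n\mid \|x\|_0\le s\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. All functions are smooth, that is, continuously differentiable.

Xiao and Ye \cite{XiaoYe} view (\ref{ccop}) as a mathematical program with disjunctive subspaces constraints (MPDSC). From this they obtain M-stationarity, error bounds and exact penalization under weak constraint qualifications. Their model has exactly the local minimizers of CCOP, but its one disjunction has $\binom ns$ alternatives. The shortest disjunction in their class is the switching constraint $\phi\psi=0$ \cite{Mehlitz}, for which there are methods that compute M-stationary points \cite{KMS}. The reformulation of Burdakov, Kanzow and Schwartz \cite{BKS} uses only $n$ such constraints. As recalled in \cite{XiaoYe}, it is convenient for computation but can have additional local minimizers. It is natural to ask whether a small system of short disjunctions can retain the local minimizers and the M-stationary points of the model in \cite{XiaoYe}.

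The closest earlier results treat particular reformulations or other classes of models. Benko and Mehlitz \cite{BM} study the artificial local minimizers caused by auxiliary variables. L\"ammel and Shikhman \cite{LS} regularize the model of \cite{BKS}, changing its objective, and show that the number of minimizers is generically preserved while saddle points multiply. Levin, Kileel and Boumal \cite{LKB} prove that a parametrization by a manifold creates no spurious local minimizers exactly when it is an open map. Huchette and Vielma \cite{HV} show that a cardinality constraint has no independent branching scheme with few alternatives; such a scheme uses no auxiliary continuous variables. Counting pieces, as in \cite[Proposition 1]{HV}, gives the lower bound $\log_2\binom ns<n$ on the number of binary choices. We know of no earlier superlinear bound for the question above.

Our contributions are the following. We call a reformulation \emph{faithful} if it keeps the objective, creates neither spurious local minimizers nor spurious M-stationary points, and has a local error bound on each branch (Definition \ref{def-faithful}). The last condition is automatic for affine data.
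\begin{itemize}
\item[(i)] A faithful reformulation with $l$ disjunctions of at most $R$ subspaces satisfies $2l(R-1)^2\ge s(s+1)$. For switching constraints,
\[
l\ge n-1+\binom s2,
\]
however many variables, equalities and inequalities are used (Theorem \ref{thm-size}). Excluding only one of the two kinds of spurious points takes $O(n\log n)$ switching constraints (Proposition \ref{prop-sort}).
\item[(ii)] A faithful reformulation represents some sparse vectors at least $\prod_{j=1}^s\lceil j/(R-1)\rceil$ times (Theorem \ref{thm-copies}). Hence it cannot be one-to-one if $R\le s$, and switching constraints force $s!$ copies. The same bound holds for affine reformulations without inequalities and without spurious local minimizers. For switching constraints in this second class, $s!$ is attained, and the least size is $\Theta(n\log n)$ when $s$ is proportional to $n$ (Theorem \ref{thm-affine}).
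\item[(iii)] For $n\ge s2^s$ there is a faithful reformulation with at most $2s^22^sn$ switching constraints (Theorem \ref{thm-exist}). We do not decide existence for smaller $n$, so we do not claim that the quadratic bound in (i) is attained.
\end{itemize}

Section \ref{sec-2} extracts a finite combinatorial structure from a reformulation. Section \ref{sec-3} uses it to prove the lower bounds, and Section \ref{sec-4} gives the constructions.

\section{Notation and preliminary results}\label{sec-2}

We write $[n]=\{1,\dots,n\}$, $\mathcal I_s=\{I\subseteq[n]\mid |I|=s\}$ and $\R_I=\operatorname{span}\{e_i\mid i\in I\}$, so that $S=\bigcup_{I\in\mathcal I_s}\R_I$. The symbols $d_C$, $N_C$ and $C^\circ$ denote the distance function, the limiting normal cone and the polar cone. We often use the fact that a convex set covered by finitely many affine subspaces lies in one of them.

\subsection{Disjunctive reformulations}

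Let $z=(x,y)$, where $y$ has any finite dimension, and put $\pi z=x$. Consider the MPDSC system
\begin{equation}\label{sys}
G(z)\le0,\qquad H(z)=0,\qquad \Phi_k(z)\in\Sigma_k:=\bigcup_{r=1}^{R_k}\Sigma_{k,r},\quad k=1,\dots,l.
\end{equation}
Here $G,H,\Phi_k$ are smooth and $R_k\le R$ for an integer $R\ge2$. For each $k$, the sets $\Sigma_{k,r}$ are subspaces none of which contains another. We call (\ref{sys}) a \emph{reformulation} if its solution set $Z$ satisfies $\pi Z=S$. It is a \emph{switching reformulation} if every $\Sigma_k$ is the union of the two axes of $\R^2$.

A \emph{branch} is an element $\beta\in\prod_k[R_k]$. Replacing each $\Sigma_k$ by $\Sigma_{k,\beta_k}$ gives a closed set $Z_\beta\subseteq Z$. For $z\in Z$ put
\[
A(z)=\{j\mid G_j(z)=0\},\qquad D_k(z)=\{r\mid\Phi_k(z)\in\Sigma_{k,r}\},\qquad \Omega(z)=\prod_kD_k(z).
\]
Thus $\Omega(z)$ is the set of branches through $z$. The linearization cone of $\beta\in\Omega(z)$ is
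\[
L_\beta(z)=\{d\mid\nabla G_j(z)d\le0\ (j\in A(z)),\ \nabla H(z)d=0,\ \nabla\Phi_k(z)d\in\Sigma_{k,\beta_k}\ (k\in[l])\}.
\]

We use M-stationarity as defined in \cite[Section 3.1]{XiaoYe}: the multiplier of the $k$th disjunction belongs to $\bigcup_{r\in D_k(z)}\Sigma_{k,r}^\perp$. By Farkas' lemma, $z\in Z$ is M-stationary for the objective $f\circ\pi$ if and only if
\begin{equation}\label{mstat}
-\nabla f(\pi z)\in(\pi L_\beta(z))^\circ\quad\text{for some }\beta\in\Omega(z).
\end{equation}
A point $x\in S$ is M-stationary for $f$ on $S$ if and only if $\nabla f(x)\in\R_I^\perp$ for some $I\in\mathcal I_s$ containing $\supp x$.

\begin{definition}\label{def-faithful}
A reformulation is \emph{faithful} if it has the following three properties.
\begin{itemize}
\item[\emph{(L)}] For every smooth $f$, each local minimizer of $f\circ\pi$ on $Z$ projects to a local minimizer of $f$ on $S$.
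\item[\emph{(M)}] For every smooth $f$, each M-stationary point of $f\circ\pi$ subject to \emph{(\ref{sys})} projects to an M-stationary point of $f$ on $S$.
\item[\emph{(E)}] For every branch $\beta$ and every $\bar z\in Z_\beta$ there is $\alpha>0$ such that, for all $z$ near $\bar z$,
\[
d_{Z_\beta}(z)\le\alpha\Bigl(\|\max\{G(z),0\}\|+\|H(z)\|+\sum_kd_{\Sigma_{k,\beta_k}}(\Phi_k(z))\Bigr).
\]
\end{itemize}
\end{definition}

Property (E) holds for affine data by Hoffman's lemma. It also holds when the piecewise RCPLD of \cite{XiaoYe,XuYe} is satisfied throughout $Z$. Properties (L) and (M) involve no side constraints $g,h$, so our lower bounds apply in particular to reformulations that must work for all $g,h$. Their proofs use only linear $f$.

For the rest of this section we assume one of the following.
\begin{itemize}
\item[(H1)] The reformulation is faithful.
\item[(H2)] The reformulation satisfies (L), has no inequalities, and $H$ and all $\Phi_k$ are affine.
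\end{itemize}
Under (H1), call every branch with $Z_\beta\ne\emptyset$ \emph{principal}. Under (H2), call $\beta$ principal if $Z_\beta$ is maximal under inclusion among the sets $Z_\gamma$. In both cases the principal branches cover $Z$. Moreover, for every $\gamma\in\Omega(z)$ there is a principal $\beta\in\Omega(z)$ with $L_\gamma(z)\subseteq L_\beta(z)$; under (H2) this is because $L_\gamma(z)=Z_\gamma-z$.

\begin{lemma}\label{lem-branch}
Let $\bar z\in Z$ with $\pi\bar z=0$, and let $\beta\in\Omega(\bar z)$ be principal. There is $I(\beta)\in\mathcal I_s$ such that:
\begin{itemize}
\item[\emph{(i)}] $\pi L_\beta(\bar z)=\R_{I(\beta)}$;
\item[\emph{(ii)}] $\pi z\in\R_{I(\beta)}$ for all $z\in Z_\beta$ near $\bar z$;
\item[\emph{(iii)}] for each $d\in L_\beta(\bar z)$ and small $t>0$ there are points $z(t)\in Z_\beta$ with $z(t)=\bar z+td+o(t)$ and $\pi z(t)=t\pi d$.
\end{itemize}
\end{lemma}

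\begin{proof}
Assume (H1), and let $C$ be the polyhedral convex cone $\pi L_\beta(\bar z)$. For $d\in L_\beta(\bar z)$, property (E) gives points $\tilde z(t)=\bar z+td+o(t)$ in $Z_\beta$. Since $S$ is a closed cone, $\pi d\in S$. Thus $C\subseteq\R_I$ for some $I\in\mathcal I_s$. If $c\in C^\circ$, then $\bar z$ satisfies (\ref{mstat}) for $f=-\langle c,\cdot\rangle$. By (M), $C^\circ$ is therefore covered by the subspaces $\R_J^\perp$, $J\in\mathcal I_s$, and so lies in one of them. Taking polars gives $\R_J\subseteq C\subseteq\R_I$. This proves (i) with $I(\beta)=I$.

Let $\pi_Iz=(x_i)_{i\in I}$. The error bound implies $N_{Z_\beta}(\bar z)\subseteq L_\beta(\bar z)^\circ$ \cite[Theorem 4.1]{HJO}. By (i), the only $\eta$ with $-\pi_I^T\eta\in N_{Z_\beta}(\bar z)$ is then $\eta=0$. The Mordukhovich criterion \cite[Theorem 9.43 and Example 9.44]{RW} yields $\kappa>0$ such that
\begin{equation}\label{reg}
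d_{Z_\beta\cap\pi_I^{-1}(w)}(z)\le\kappa\|\pi_Iz-w\|\qquad\text{for $z\in Z_\beta$ near $\bar z$ and $w$ near $0$}.
\end{equation}
Let $w$ tend to $\pi_Iz$ through vectors with no zero entry. Then (\ref{reg}) shows that $z$ is a limit of points of $Z$ whose $s$ coordinates $x_i$, $i\in I$, are all nonzero. Their other $x$-coordinates vanish, which gives (ii). For (iii), apply (\ref{reg}) to $\tilde z(t)$ and $w=t\pi_Id$, and use (ii).

Now assume (H2). Then $\pi Z_\beta$ is a subspace of some $\R_I$, $I\in\mathcal I_s$, and all three claims follow if $\pi Z_\beta=\R_I$. By maximality, some $z\in Z_\beta$ lies in no set $Z_\gamma\ne Z_\beta$. Hence $Z=Z_\beta$ near $z$. If a nonzero $c\in\R_I$ were orthogonal to $\pi Z_\beta$, then $z$ would be a local minimizer of $\langle c,\pi\,\cdot\rangle$ on $Z$. But $\langle c,\cdot\rangle$ has no local minimizer on $\R_I$, contrary to (L).
\end{proof}

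\subsection{The atoms of a reformulation}

Fix $\bar z\in Z\cap\pi^{-1}(0)$ minimizing the integer $|A(z)|+\sum_k|D_k(z)|$. From now on all derivatives, and the sets $A,D_k,\Omega,L_\beta$, are taken at $\bar z$. For $z\in Z$ near $\bar z$ we have $A(z)\subseteq A$ and $D_k(z)\subseteq D_k$. By minimality, these inclusions are equalities when $\pi z=0$. Define the subspaces
\begin{align*}
V&=\{d\mid\nabla G_jd=0\ (j\in A),\ \nabla Hd=0\},\\
K&=\{d\in V\mid\pi d=0,\ \nabla\Phi_kd\in\Sigma_{k,r}\text{ for all $k$ and all }r\in D_k\}.
\end{align*}

\begin{lemma}\label{lem-linear}
For every principal $\beta\in\Omega$,
\[
L_\beta\cap\ker\pi=K,\qquad L_\beta=\{d\in V\mid\nabla\Phi_kd\in\Sigma_{k,\beta_k}\text{ for all }k\}.
\]
Consequently $\pi$ maps the subspace $L_\beta\cap K^\perp$ isomorphically onto $\R_{I(\beta)}$.
\end{lemma}

\begin{proof}
Clearly $K\subseteq L_\beta\cap\ker\pi$. Let $d\in L_\beta\cap\ker\pi$. The points $z(t)$ of Lemma \ref{lem-branch}(iii) project to $0$, so $A(z(t))=A$ and $D_k(z(t))=D_k$. Differentiating at $t=0$ gives $d\in K$.

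For arbitrary $d\in L_\beta$, choose $d'\in L_\beta$ with $\pi d'=-\pi d$. Then $d+d'\in K$. For $j\in A$, the nonpositive numbers $\nabla G_jd$ and $\nabla G_jd'$ have sum zero. Hence $d\in V$, and the remaining claims follow.
\end{proof}

An \emph{atom of type $i$} is a vector $v$ with $\pi v=e_i$ that belongs to $L_\beta\cap K^\perp$ for some principal $\beta\in\Omega$. There are finitely many atoms. For a set $P$ of atoms put
\[
Q_k(P)=\{r\in D_k\mid\nabla\Phi_kv\in\Sigma_{k,r}\text{ for all }v\in P\},\qquad Q(P)=\prod_kQ_k(P).
\]
Since atoms lie in $V$, we have $Q(P)=\{\beta\in\Omega\mid P\subseteq L_\beta\}$. We call $P$ \emph{compatible} if $Q(P)\ne\emptyset$. In that case $Q(P)$ contains a principal branch. We write $Q(v)$ for $Q(\{v\})$, and say that $v$ is compatible with $P$ if $P\cup\{v\}$ is compatible.

\begin{proposition}\label{prop-atoms}
Let $P$ be a compatible set of atoms.
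\begin{itemize}
\item[\emph{(i)}] Each principal $\beta\in\Omega$ lies in $Q(v)$ for exactly $s$ atoms $v$, one of each type in $I(\beta)$. In particular, $|P|\le s$ and the types in $P$ are distinct.
\item[\emph{(ii)}] For every $c\in\R^P$ outside finitely many proper subspaces and all small $t>0$, there are points $z(t)\in Z$ with
\[
z(t)\to\bar z,\qquad\pi z(t)=t\sum_{v\in P}c_v\pi v,\qquad\Omega(z(t))\subseteq Q(P).
\]
\item[\emph{(iii)}] If $|P|<s$ and type $i$ does not occur in $P$, then some atom of type $i$ is compatible with $P$.
\item[\emph{(iv)}] If type $i$ does not occur in $P$, then $P$ extends to a compatible set of $s$ atoms in which type $i$ does not occur.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Lemma \ref{lem-linear}.

For (ii), put $d=\sum_{v\in P}c_vv$. For each $k$ and each $r\in D_k\setminus Q_k(P)$, the condition $\nabla\Phi_kd\in\Sigma_{k,r}$ defines a proper subspace of coefficients. Let $c$ avoid these subspaces. Apply Lemma \ref{lem-branch}(iii) to $d$ and a principal branch in $Q(P)$. For such $k,r$ and small $t>0$,
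\[
d_{\Sigma_{k,r}}(\Phi_k(z(t)))=t\,d_{\Sigma_{k,r}}(\nabla\Phi_kd)+o(t)>0.
\]
Hence $D_k(z(t))\subseteq Q_k(P)$.

For (iii), take $z(t)$ from (ii) with $t$ small. Its projection has fewer than $s$ nonzero entries and has $i$th entry zero. So it is not a local minimizer of $x_i$ on $S$. By (L), there is a sequence in $Z$ converging to $z(t)$ along which $x_i<0$. A subsequence lies in $Z_\beta$ for one principal $\beta$. Then $\beta\in\Omega(z(t))\subseteq Q(P)$, and $i\in I(\beta)$ by Lemma \ref{lem-branch}(ii). Now use (i).

Part (iv) follows by repeating (iii), since there are $n-1\ge s$ types other than $i$.
\end{proof}

\section{Lower bounds for MPDSC reformulations}\label{sec-3}

\subsection{The number of preimages}

We first show that the extension in Proposition \ref{prop-atoms}(iii) can be made in many ways. The argument is close to the one by which Dechter \cite{Dechter} passes from local to global consistency in constraint networks.

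\begin{lemma}\label{lem-count}
Assume \emph{(H1)} or \emph{(H2)}. Let $P$ be compatible with $|P|=s-j$, $j\ge1$, and suppose that type $i$ does not occur in $P$. Then at least $\lceil j/(R-1)\rceil$ atoms of type $i$ are compatible with $P$.
\end{lemma}

\begin{proof}
Extend $P$ to a compatible set $F$ of $s$ atoms without type $i$. Let $\mathcal V$ be the set of atoms of type $i$ compatible with $P$. For $v\in\mathcal V$, the set $F\cup\{v\}$ has $s+1$ elements, so $Q_k(v)\cap Q_k(F)=\emptyset$ for some $k$. As $Q_k(F)\ne\emptyset$, we have $|Q_k(v)|\le R-1$. For each $r\in Q_k(v)$ choose $u\in F$ with $r\notin Q_k(u)$. The chosen atoms form a set $F_v\subseteq F$ such that $|F_v|\le R-1$ and $F_v\cup\{v\}$ is not compatible.

Let $u\in F\setminus P$. By Proposition \ref{prop-atoms}(iii), some atom $v$ of type $i$ is compatible with $F\setminus\{u\}$. Then $v\in\mathcal V$ and $u\in F_v$. Thus the sets $F_v$ cover $F\setminus P$, which gives $j\le(R-1)|\mathcal V|$.
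\end{proof}

\begin{theorem}\label{thm-copies}
Assume \emph{(H1)} or \emph{(H2)}, and let $\mu=\prod_{j=1}^s\lceil j/(R-1)\rceil$. For every $I\in\mathcal I_s$, some $x$ with $\supp x=I$ has $\mu$ preimages in $Z$, no two of which lie on a common branch. Moreover,
\begin{equation}\label{branches}
R^l\ge\mu\binom ns.
\end{equation}
In particular, $\pi$ is not injective on $Z$ when $R\le s$, and $\mu=s!$ when $R=2$.
\end{theorem}

\begin{proof}
Fix an order on $I$ and choose one atom of each type in that order. By Lemma \ref{lem-count}, there are at least $\mu$ compatible sets $F$ with type set $I$. Two distinct compatible sets of size $s$ have disjoint sets $Q(F)$, since their union has more than $s$ elements. Summing over $I$ gives $|\Omega|\ge\mu\binom ns$, and hence (\ref{branches}).

Choose nonzero coefficients $c_i$, $i\in I$, that are admissible in Proposition \ref{prop-atoms}(ii) for all of the finitely many $F$ with type set $I$. For small $t$, each such $F$ gives a preimage $z_F$ of $x=t\sum_{i\in I}c_ie_i$ with $\Omega(z_F)\subseteq Q(F)$. These sets of branches are pairwise disjoint.
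\end{proof}

Thus the objective $\|\cdot-x\|_2^2$, which has one global minimizer on $S$, has at least $s!$ global minimizers in a faithful switching reformulation.

\subsection{The number of disjunctions}

Under (H1) every branch in $\Omega$ is principal. Proposition \ref{prop-atoms}(i) then gives the identity
\begin{equation}\label{cover}
\sum_{v\text{ atom}}\mathbf 1_{Q(v)}=s\qquad\text{on all of }\Omega.
\end{equation}
This is the source of the quadratic bound. We say that an atom $v$ \emph{cuts $k$ over $P$} if $Q_k(P)\not\subseteq Q_k(v)$, that is, if adding $v$ to $P$ removes an alternative of the $k$th disjunction.

The next lemma uses the cancellation of highest order terms in (\ref{cover}). Its first half adapts the maximal monomial argument of Nisan and Smolensky from decision tree complexity; see \cite{BdW}.

\begin{lemma}\label{lem-top}
Assume \emph{(H1)}. Let $P$ be compatible with $|P|<s$, and suppose that type $i$ does not occur in $P$. There is a nonempty set $T\subseteq[l]$ such that:
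\begin{itemize}
\item[\emph{(i)}] every atom of type $i$ compatible with $P$ cuts some $k\in T$ over $P$;
\item[\emph{(ii)}] some atom $u\notin P$ of a type other than $i$ is compatible with $P$ and cuts every $k\in T$ over $P$.
\end{itemize}
\end{lemma}

\begin{proof}
All functions in this proof are defined on the product set $Q(P)$. Let $\chi$ be the sum of $\mathbf 1_{Q(v)}$ over the atoms of type $i$. By Proposition \ref{prop-atoms}(i), (iii) and (iv), $\chi$ takes only the values $0$ and $1$, and it takes both.

A \emph{difference in coordinate $k$} is an operator of the form
\[
\varphi\longmapsto\bigl(\beta\mapsto\varphi(\beta^{k\to a})-\varphi(\beta^{k\to b})\bigr),\qquad a,b\in Q_k(P),
\]
where $\beta^{k\to a}$ is $\beta$ with its $k$th entry replaced by $a$. Differences in distinct coordinates commute. Choose a set $T$ of largest size for which some product $\Delta$ of differences, one in each coordinate of $T$, satisfies $\Delta\chi\not\equiv0$. Since $\chi$ is not constant, $T\ne\emptyset$. The function $\Delta\chi$ does not depend on the coordinates in $T$. By maximality, it does not depend on any other coordinate either. Hence it is a nonzero constant.

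Suppose that an atom $v$ of type $i$ is compatible with $P$ and cuts no $k\in T$. Take $\beta\in Q(P\cup\{v\})$. All points used to evaluate $\Delta\chi(\beta)$ lie in $Q(v)$, where $\chi=1$. Then $\Delta\chi(\beta)=0$, a contradiction. This proves (i).

Applying $\Delta$ to (\ref{cover}) shows that $\Delta\mathbf 1_{Q(u)}\not\equiv0$ for some atom $u$ of another type. Then $Q(u)$ meets $Q(P)$, and $\mathbf 1_{Q(u)}$ depends on every coordinate in $T$. So $u$ cuts every $k\in T$ over $P$. In particular $u\notin P$, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem-wide}
Assume \emph{(H1)}. If $P$ is compatible and $|P|=s-j$ with $j\ge1$, then some atom compatible with $P$ cuts at least $\lceil j/(R-1)\rceil$ coordinates over $P$.
\end{lemma}

\begin{proof}
Fix a type $i$ that does not occur in $P_0:=P$. For $\nu=1,\dots,j$, apply Lemma \ref{lem-top} to $P_{\nu-1}$ and $i$. This gives a set $T_\nu$ and an atom $u_\nu$, and we put $P_\nu=P_{\nu-1}\cup\{u_\nu\}$. Since $|P_{j-1}|=s-1$, some atom $v$ of type $i$ is compatible with $P_{j-1}$.

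For each $\nu$, Lemma \ref{lem-top}(i) gives $k_\nu\in T_\nu$ that $v$ cuts over $P_{\nu-1}$, and hence also over $P$. By Lemma \ref{lem-top}(ii),
\[
\emptyset\ne Q_{k_\nu}(P_\nu)\subsetneq Q_{k_\nu}(P_{\nu-1}).
\]
A set with at most $R$ elements can shrink in this way at most $R-1$ times. So no coordinate occurs more than $R-1$ times among $k_1,\dots,k_j$.
\end{proof}

\begin{theorem}\label{thm-size}
Every faithful reformulation satisfies
\[
l\ge\frac1{R-1}\sum_{j=1}^s\Bigl\lceil\frac j{R-1}\Bigr\rceil\ge\frac{s(s+1)}{2(R-1)^2}.
\]
Every faithful switching reformulation satisfies
\[
l\ge n-1+\binom s2.
\]
\end{theorem}

\begin{proof}
For compatible $P$ let $\rho(P)=\sum_k(|Q_k(P)|-1)\ge0$. Then $\rho(\emptyset)\le l(R-1)$. Starting from $\emptyset$, add the atoms given by Lemma \ref{lem-wide} for $j=s,s-1,\dots,1$. The step with index $j$ lowers $\rho$ by at least $\lceil j/(R-1)\rceil$. This proves the first claim.

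For a switching reformulation, take $R=2$ and stop before the last step. We obtain a compatible set $P$ with $|P|=s-1$ and
\begin{equation}\label{left}
\rho(P)\le l-\sum_{j=2}^sj.
\end{equation}
Consider the subspace
\[
V_P=\{d\in V\mid\nabla\Phi_kd\in\Sigma_{k,r}\text{ whenever }Q_k(P)=\{r\}\}.
\]
It contains $K$, the set $P$, and every atom compatible with $P$. By Proposition \ref{prop-atoms}(iii) it contains atoms of all $n$ types, so $\dim V_P\ge\dim K+n$. Let $\beta\in Q(P)$. By Lemma \ref{lem-linear}, $L_\beta$ has dimension $\dim K+s$. It is obtained from $V_P$ by imposing one scalar equation for each of the $\rho(P)$ indices $k$ with $|Q_k(P)|=2$. Hence $\rho(P)\ge n-s$. Together with (\ref{left}), this gives
\[
l\ge n-s+\frac{s(s+1)}2-1=n-1+\binom s2.\qedhere
\]
\end{proof}

\section{Switching reformulations for CCOP}\label{sec-4}

All systems in this section have affine data, so they satisfy (E). For two of them we verify the following lifting property, with a constant $C$ depending on the system:
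\begin{equation}\label{lift}
\begin{gathered}
\text{if $z\in Z$, $x'\in S$ and $\supp\pi z\subseteq\supp x'$, then}\\
\text{some $z'\in Z$ satisfies $\pi z'=x'$ and $\|z'-z\|\le C\|x'-\pi z\|$.}
\end{gathered}
\end{equation}
The support condition holds for every $x'\in S$ near $\pi z$. Hence (\ref{lift}) implies (L), also in the presence of side constraints on $x$. If $0\in Z$, it also implies $S\subseteq\pi Z$.

\subsection{Reformulations from exchange networks}

An \emph{exchange network} is a sequence of \emph{gates} $(p_k,q_k)$, $k\in[l]$, each a pair of distinct positions in $[n]$. For variables $y^0,\dots,y^l\in\R^n$, the $k$th gate $(p,q)$ imposes
\begin{equation}\label{gate}
y^k_i=y^{k-1}_i\ \ (i\ne p,q),\qquad y^k_p+y^k_q=y^{k-1}_p+y^{k-1}_q,\qquad (y^k_p-y^{k-1}_p)(y^k_p-y^{k-1}_q)=0.
\end{equation}
The \emph{system of the network} consists of (\ref{gate}) for all gates, together with $x=y^l$ and $y^0_i=0$ for $i>s$.

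A branch decides for each gate whether it keeps or swaps its two entries. It therefore moves $s$ \emph{tokens}, carrying the values $y^0_1,\dots,y^0_s$, from the positions $1,\dots,s$ to some set $I\in\mathcal I_s$. For every $z\in Z_\beta$ we have
\begin{equation}\label{full}
L_\beta(z)=Z_\beta,\qquad\pi Z_\beta=\R_I.
\end{equation}
Thus $\pi Z\subseteq S$, and (\ref{mstat}) shows that (M) holds.

Each of (L) and (M) is inexpensive on its own. We use the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS} that $n$ numbers can be sorted by a fixed sequence of $O(n\log n)$ comparators. Goemans \cite{Goemans} used these networks to build extended formulations.

\begin{proposition}\label{prop-sort}
For all $1\le s<n$ there is a switching reformulation with $l=O(n\log n)$ that satisfies \emph{(M)} and \emph{(E)}. There is another with $l=O(n\log n)$ that satisfies \emph{(L)} and \emph{(E)}, and for which $\pi$ is injective on $Z$.
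\end{proposition}

\begin{proof}
Use the comparators of a sorting network as gates. Its branches realize every permutation, so its system has $\pi Z=S$. This is the first reformulation.

For the second, force $y^0_i=|x_i|$ by $y^0_i\ge0$ and $(y^0_i-x_i)(y^0_i+x_i)=0$. Impose (\ref{gate}) and the inequalities $y^k_{p_k}\le y^k_{q_k}$, where $p_k$ is the position that receives the smaller value. Finally, require the $n-s$ smallest outputs to vanish. Then $Z$ is the graph of a continuous map on $S$. So $\pi:Z\to S$ is a homeomorphism, and (L) holds.
\end{proof}

The second system also shows that Theorem \ref{thm-copies} fails if (M) is dropped from (H1), or if inequalities are allowed in (H2). To obtain (L) and (M) together, we need to reroute one token without disturbing the others.

\begin{lemma}\label{lem-route}
Let $n\ge s2^s$. There is an exchange network with at most $2s^22^sn$ gates that has the following property. Fix a branch, mark at most $s-1$ tokens, and choose an unmarked token and a position at which no marked token ends. Then some branch takes the chosen token to that position and leaves the trajectories of the marked tokens unchanged.
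\end{lemma}

\begin{proof}
A \emph{butterfly of order $m$} acts on $2^m$ positions. For $m=0$ it is empty. For $m\ge1$ it consists of a first layer of $2^{m-1}$ gates matching two halves of the positions, followed by a butterfly of order $m-1$ on each half. It has $m2^{m-1}$ gates.

Choose $m$ with $s2^{s-1}<2^m\le s2^s$. Then $m\le2s$ and $2^{m-1}\ge s$. Cover $[n]$ from left to right by at most $n/2^{m-1}$ intervals of length $2^m$, with consecutive intervals sharing at least $2^{m-1}$ positions. On each interval in turn, place $2^m$ successive butterflies of order $m$. This uses at most $nm2^m\le2s^22^sn$ gates.

Freeze the gates visited by marked tokens. At each stage, call a position \emph{marked} if it holds a marked token. Call it \emph{red} if the chosen token can reach it for some setting of the unfrozen gates, and \emph{blue} otherwise. A gate with one red and one blue input has two red outputs; call such a gate \emph{mixed}. Every other gate preserves the numbers of marked, red and blue positions.

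Consider a butterfly of any order $a$ with at most $b$ marked positions and no mixed gate. We prove two claims by induction on $a$. Both are clear for $a=0$.

\emph{Claim 1. Each of the two colors, if present, occupies at least $2^{a-b}$ positions.} If some gate in the first layer has two inputs of that color, then both halves receive the color, and the count is at least $2\cdot2^{a-1-b}$. Otherwise an input of that color meets a marked token. The half receiving it has at most $b-1$ marked positions, and the count is at least $2^{(a-1)-(b-1)}$.

\emph{Claim 2. If $2^{a-b}>b$, then red and blue are not both present.} Suppose that they are. By Claim 1, each color has more than $b$ positions, so each occupies both inputs of some gate in the first layer. Hence both halves receive both colors. One half has at most $b'=\lfloor b/2\rfloor$ marked positions. We have $2^{a-1-b'}>b'$: this is clear for $b=0$, and follows from $b'\le b-1$ otherwise. This contradicts the induction hypothesis.

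Since $2^{m-(s-1)}>s$, Claim 2 applies with $a=m$ and $b=s-1$. So every butterfly of our network that receives both colors contains a mixed gate, and reduces the number of blue positions. An interval that starts with a red position therefore has no blue position after its $2^m$ butterflies. The first interval contains the chosen token. Each later interval shares at least $s$ positions with its predecessor, so it also starts with a red position. At the end, every unmarked position is red.
\end{proof}

\begin{theorem}\label{thm-exist}
If $n\ge s2^s$, there is a faithful switching reformulation with affine data, no inequalities, and $l\le2s^22^sn$. Moreover, let $f,g,h$ be smooth and replace $x\in S$ in \emph{(\ref{ccop})} by this system. Then a feasible point $z$ is a local minimizer, or M-stationary, if and only if $\pi z$ has the same property for \emph{(\ref{ccop})}.
\end{theorem}

\begin{proof}
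Take the system of the network in Lemma \ref{lem-route}. Let $z\in Z$ and $\supp\pi z\subseteq I\in\mathcal I_s$. Start from a branch through $z$ and mark the tokens with nonzero values. Route the other tokens one at a time to the remaining positions of $I$, marking each after it has been routed. The nonzero tokens keep their trajectories, so the final branch $\beta$ satisfies
\begin{equation}\label{every}
z\in Z_\beta,\qquad\pi Z_\beta=\R_I.
\end{equation}
On $Z_\beta$ the map $\pi$ is an isometry for the maximum norm. Choosing $I\supseteq\supp x'$ gives (\ref{lift}). Hence $\pi Z=S$, and local minimizers project to local minimizers. The converse follows from the continuity of $\pi$.

By (\ref{full}) and (\ref{every}), the cones $\pi L_\beta(z)$, $\beta\in\Omega(z)$, are exactly the subspaces $\R_I$ with $\supp\pi z\subseteq I\in\mathcal I_s$. Applying (\ref{mstat}) to the Lagrangian $f+\langle\lambda^g,g\rangle+\langle\lambda^h,h\rangle$ gives the statement on M-stationarity.
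\end{proof}

\subsection{Sharp bounds for affine systems without inequalities}

It remains to show that Theorem \ref{thm-copies} is sharp for switching reformulations under (H2). In this subsection a \emph{network} is a finite acyclic digraph with disjoint sets of inputs, which have no incoming arcs, and outputs, which have no outgoing arcs. A \emph{state} is a family of vertex-disjoint paths from inputs to outputs. The network is \emph{strictly nonblocking} if, in every state, any unused input can be joined to any unused output by a path disjoint from the state.

Bassalygo and Pinsker \cite{BP} proved that there are strictly nonblocking networks with $N$ inputs, $N$ outputs and $O(N\log(2N))$ arcs. Pippenger \cite{Pippenger} proved a lower bound of order $s\log s$ for strictly nonblocking concentrators that carry $s$ paths. The lower bound below is an analogue for arbitrary affine switching systems, which need not come from a graph.

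\begin{theorem}\label{thm-affine}
Let $1\le s<n$, and consider switching reformulations satisfying \emph{(H2)}.
\begin{itemize}
\item[\emph{(i)}] In one such reformulation, every $x$ with $\|x\|_0=s$ has exactly $s!$ preimages.
\item[\emph{(ii)}] The least possible number $l^*$ of switching constraints satisfies
\[
s\log_2(n/e)\le l^*\le C_0\,n\log_2(2s)
\]
for an absolute constant $C_0$. In particular, $l^*=\Theta(n\log n)$ if $s\ge cn$ for a fixed $c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bound follows from (\ref{branches}), since $s!\binom ns\ge(s/e)^s(n/s)^s$.

Take a strictly nonblocking network with $n$ inputs and $s$ outputs, and introduce a variable $y_a$ for each arc $a$. Let $x_i$ be the sum of the variables on the arcs leaving input $i$. Impose flow conservation at every vertex that is neither an input nor an output. For the list $a_1,\dots,a_p$ of arcs entering a vertex, and likewise for the list of arcs leaving it, impose
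\[
(y_{a_1}+\dots+y_{a_{j-1}})\,y_{a_j}=0,\qquad j=2,\dots,p.
\]
By induction on $j$, these constraints say that at most one variable in the list is nonzero. There are at most two switching constraints per arc.

The solutions are exactly the states with a nonzero constant value on each path and zero on all other arcs. A state has at most $s$ paths, so $\pi Z\subseteq S$. Given $z$ and $x'$ as in (\ref{lift}), keep the paths of $z$ and add a path from each new input in $\supp x'$. Give the path from input $i$ the value $x'_i$. This proves (\ref{lift}), so the system is a reformulation satisfying (H2).

For (i), use the complete bipartite network. The preimages of a vector with $s$ nonzero entries correspond to the bijections from its support to the outputs.

For the upper bound in (ii), take $\lceil n/s\rceil$ copies of a Bassalygo--Pinsker network with $N=s$. Identify corresponding outputs and delete surplus inputs. The result is strictly nonblocking, because an unused input can be joined to an unused output inside its own copy. It has $O(n\log(2s))$ arcs.
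\end{proof}

\begin{remark}
For $s=\lfloor n/2\rfloor$, the results above give the following numbers of switching constraints.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Requirements & Number of switching constraints\\ \hline
\emph{(M)} and \emph{(E)} & $O(n\log n)$ suffice\\
\emph{(L)} and \emph{(E)} & $O(n\log n)$ suffice\\
\emph{(L)}, affine data, no inequalities & $\Theta(n\log n)$ are necessary and sufficient\\
\emph{(L)}, \emph{(M)} and \emph{(E)} & at least $n^2/8$ are necessary\\ \hline
\end{tabular}
\end{center}
In the last row, we do not know whether any finite number suffices for large $n$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, Sorting in $c\log n$ parallel steps, Combinatorica 3 (1983), 1--19.
\bibitem{BP} L. A. Bassalygo and M. S. Pinsker, Complexity of an optimum nonblocking switching network without reconnections, Problems Inform. Transmission 9 (1973), 64--66.
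\bibitem{BM} M. Benko and P. Mehlitz, On implicit variables in optimization theory, arXiv:2008.08677.
\bibitem{BdW} H. Buhrman and R. de Wolf, Complexity measures and decision tree complexity: a survey, Theoret. Comput. Sci. 288 (2002), 21--43.
\bibitem{BKS} O. P. Burdakov, C. Kanzow and A. Schwartz, Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method, SIAM J. Optim. 26 (2016), 397--425.
\bibitem{Dechter} R. Dechter, From local to global consistency, Artificial Intelligence 55 (1992), 87--107.
\bibitem{Goemans} M. X. Goemans, Smallest compact formulation for the permutahedron, Math. Program. 153 (2015), 5--11.
\bibitem{HJO} R. Henrion, A. Jourani and J. Outrata, On the calmness of a class of multifunctions, SIAM J. Optim. 13 (2002), 603--618.
\bibitem{HV} J. Huchette and J. P. Vielma, A combinatorial approach for small and strong formulations of disjunctive constraints, arXiv:1607.04803.
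\bibitem{KMS} C. Kanzow, P. Mehlitz and D. Steck, Relaxation schemes for mathematical programmes with switching constraints, Optim. Methods Softw. 36 (2021), 1223--1258.
\bibitem{LS} S. L\"ammel and V. Shikhman, Global aspects of the continuous reformulation for cardinality-constrained optimization problems, arXiv:2212.13422.
\bibitem{LKB} E. Levin, J. Kileel and N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.
\bibitem{Mehlitz} P. Mehlitz, Stationarity conditions and constraint qualifications for mathematical programs with switching constraints, Math. Program. 181 (2020), 149--186.
\bibitem{Pippenger} N. Pippenger, On the complexity of strictly nonblocking concentration networks, IEEE Trans. Commun. 22 (1974), 1890--1892.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
\bibitem{XiaoYe} Z. Xiao and J. J. Ye, Optimality conditions and constraint qualifications for cardinality constrained optimization problems, arXiv:2209.08428.
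\bibitem{XuYe} M. Xu and J. J. Ye, Relaxed constant positive linear dependence constraint qualification for disjunctive systems, arXiv:2204.09869.
\end{thebibliography}

\end{document}
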